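# A Two-Thirds Survival Threshold for Anderson–Rubin Inference in Broken Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** For randomized experiments with non-compliance, truncation-by-death and missingness, Liu et al. (2024) identified the average effect in survived compliers as a difference of two Wald ratios and derived a normal limit for its estimator. This limit is unreliable when compliers are rare. We determine how far its one-degree-of-freedom calibration can be retained by using the profiled Anderson–Rubin statistic. We work under their identification assumptions, two-sided non-compliance and regularity conditions, with no lower bound on the share of compliers. Over experiments with survival rate at most $s<1$, the $\chi^2_1$ critical values give correct asymptotic size at every level if and only if $s\le 2/3$. For larger $s$, the ratio of size to nominal level tends to $\frac12\{(2-s)/(1-s)\}^{1/2}$ as the level tends to zero. As $s$ tends to one, the size of the nominal 5% test rises to 9.8%. One explicit family of experiments gives both lower bounds.

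## 1 Introduction

### 1.1 Weak instruments in broken randomized experiments

Randomization protects a comparison from baseline confounding, but not from what happens after assignment. Some participants take the other treatment, some die before the outcome is defined, and some outcomes go unrecorded. Liu et al. (2024) handled the three events together by principal stratification (Frangakis and Rubin, 2002). Their estimand, the principal average causal effect (PACE), is the mean effect in compliers who would survive under either treatment. Their Theorem 2 justifies a Wald interval at each fixed distribution.

The denominators of their estimator are proportional to the share of compliers, which can be small.

**Example 1 (Season of birth).** When birth season is the instrument for schooling, few people are compliers (Staiger and Stock, 1997). Wages are defined only for the employed, so employment plays the role of survival.

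Wald intervals are not uniformly valid in such problems (Dufour, 1997). If nobody dies, the estimand is a single ratio, and the method of Anderson and Rubin (1949) and Fieller (1954) repairs the interval while keeping the $\chi^2_1$ critical value. Truncation-by-death splits the ratio into two, with different denominators. A hypothesis about their difference leaves a nuisance parameter that is itself weakly identified.

### 1.2 Inference with a weakly identified nuisance parameter

Projection is valid here, but uses two degrees of freedom (Dufour and Taamouti, 2005). Guggenberger et al. (2012) showed that profiling reduces the degrees of freedom under homoskedasticity. Guggenberger et al. (2022) extended this to covariance matrices approaching a Kronecker product. The covariance matrix for the PACE is generally not of that form, and over-rejection can occur for general covariances (Lee, 2015). Two-step procedures avoid the issue through a preliminary confidence set (Andrews, 2017).

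Another approach is geometric. Andrews and Mikusheva (2016) bounded minimum distance statistics through the curvature of the null set. Our null set is a cone in $\mathbb R^4$ with unbounded curvature. The closest work is Bei and Navjeevan (2026), who gave sufficient conditions for $\chi^2_1$ validity when the null set is a planar hyperbola: its curvature is small, or its branches are close.

### 1.3 Contribution and the article structure

Under the assumptions of Section 2, we give a necessary and sufficient condition for $\chi^2_1$ validity at all levels. It is a bound on the survival rate alone. Above the threshold, we find the exact size inflation at small levels and the exact worst case over survival rates.

We borrow the conditioning step from Guggenberger et al. (2012), and our comparison with a strip along circles follows the planar approach of Bei and Navjeevan (2026). The new steps are the constraints that a broken experiment places on the cone, a sharp bound for a single rejected arc, and a convexity argument that passes from one arc to many.

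Section 2 gives the framework, and Section 3 states the main theorem. Section 4 constructs the least favorable experiments. Section 5 considers the Job Corps study, and Section 6 discusses limitations. The upper bounds are proved in the Supplementary Material.

## 2 Framework and estimand

### 2.1 Notations and assumptions

Let $Z$, $D$ and $S$ be the binary assignment, treatment and survival status. The outcome $Y$ is defined when $S=1$. The indicators $\Delta_Y\le\Delta_S$ equal one when $Y$ and $S$, respectively, are recorded. We observe $n$ independent and identically distributed individuals.

Write $D(z)$, $S(d)$ and $Y(d)$ for the potential variables. The compliers are $\{D(1)>D(0)\}$, and the survived compliers $cl$ are those with $S(1)=S(0)=1$. Let $\mu_d=E\{Y(d)\mid cl\}$. The PACE is $\tau=\mu_1-\mu_0$.

**Assumption 1 (Identification).** Consistency and the exclusion restriction hold, $Z$ is independent of the potential variables, $D(1)\ge D(0)$, and $P(cl)>0$. For $d=0,1$,
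$$\mu_d=E\{Y(d)\mid D(1)>D(0),\,S(d)=1\}.$$
Moreover, $\Delta_S\perp S\mid Z,D$ and $\Delta_Y\perp Y\mid Z,D,S=1$.

**Assumption 2 (Regularity).** For a given $\epsilon>0$ and all $z,d$, the events $\{Z=z,D=d,S=1,\Delta_Y=1\}$ and $\{Z=z,D=d,S=0,\Delta_S=1\}$ have probability at least $\epsilon$. Given $Z=z,D=d,S=1$, the outcome has variance at least $\epsilon$ and fourth moment at most $1/\epsilon$. Also, $|\mu_d|\le1/\epsilon$.

Assumption 1 collects the conditions of Liu et al. (2024), and its display is principal ignorability. Assumption 2 makes non-compliance two-sided and ensures a uniform central limit theorem. It allows arbitrarily few compliers. For $0<s<1$, let $\mathcal P(s,\epsilon)$ be the class of distributions satisfying both assumptions and $P(S=1)\le s$.

### 2.2 The PACE as a quadratic restriction

Let $\pi_{zd}=P(D=d,S=1\mid Z=z)$ and $m_{zd}=E(Y\mid Z=z,D=d,S=1)$. Define
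$$a_d=\pi_{1d}m_{1d}-\pi_{0d}m_{0d},\qquad b_d=\pi_{1d}-\pi_{0d}.$$
Theorem 1 of Liu et al. (2024) identifies $\mu_d$ as $a_d/b_d$. Hence $\beta=(a_1,a_0,b_1,b_0)$ lies on the cone
$$\mathcal K(\tau)=\{(a_1,a_0,b_1,b_0):a_1b_0-a_0b_1=\tau b_1b_0\}.$$

## 3 Estimation and inference

Estimate $P(D=1\mid Z=z)$, $P(S=1\mid Z=z,D=d)$ and $m_{zd}$ by averages of the recorded values in each cell. These ten averages are asymptotically uncorrelated. Let $\widehat\beta$ be the plug-in estimator, and let $\widehat\Sigma$ be the delta-method estimate of the covariance of $n^{1/2}\widehat\beta$. For a candidate value $\tau$, define
$$T_n(\tau)=n\min_{x\in\mathcal K(\tau)}(\widehat\beta-x)^\top\widehat\Sigma^{-1}(\widehat\beta-x).$$
Set $T_n=0$ if $\widehat\Sigma$ is undefined or singular.

This is the Anderson–Rubin statistic for the moments $\widehat a_1-(\mu_0+\tau)\widehat b_1$ and $\widehat a_0-\mu_0\widehat b_0$, profiled over $\mu_0$. At a fixed distribution and the true $\tau$, it is asymptotically equivalent to the squared Wald statistic.

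Let $t_\alpha>0$ satisfy $P(\chi^2_1>t_\alpha^2)=\alpha$. The confidence set $\{\tau:T_n(\tau)\le t_\alpha^2\}$ has worst-case asymptotic non-coverage
$$\operatorname{Size}(\alpha,s)=\sup_{\epsilon>0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P(s,\epsilon)}P\{T_n(\tau(P))>t_\alpha^2\}.$$

**Theorem 1.** *For the classes defined by Assumptions 1 and 2, the following hold.*

*(a) If $s\le2/3$, then $\operatorname{Size}(\alpha,s)=\alpha$ for every $\alpha\in(0,1)$.*

*(b) If $2/3<s<1$, then*
$$\lim_{\alpha\downarrow0}\frac{\operatorname{Size}(\alpha,s)}{\alpha}=\frac12\left(\frac{2-s}{1-s}\right)^{1/2}>1.$$

*(c) For every $\alpha\in(0,1)$,*
$$\sup_{s<1}\operatorname{Size}(\alpha,s)=\lim_{s\uparrow1}\operatorname{Size}(\alpha,s)=\tfrac12P(\chi^2_1>t_\alpha^2)+\tfrac12P(\chi^2_2>t_\alpha^2).$$

**Remark 1.** If at least a third of the population does not survive, robustness to weak instruments needs no increase in the critical value. The condition does not involve the assignment probability, the missingness rates or the degree of confounding.

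**Remark 2.** For $\alpha=0.05$, the value in (c) is 0.098. The smallest constant 5% critical value that is valid for all $s<1$ is 5.14. The $\chi^2_1$ value is 3.84, and projection uses 5.99.

**Remark 3.** Rare deaths are the worst case. This contrasts with the model without deaths, where the ordinary Anderson–Rubin statistic has a $\chi^2_1$ limit.

## 4 Least favorable experiments

In this section we prove the lower bounds in (b) and (c). Write $K=1/(1-s)$ and $t=t_\alpha$. Fix $a,\sigma>0$ and put $b=a\{s(1-s)\}^{1/2}$. Let $P(Z=1)=1/2$, with no missingness and the following strata.

| Stratum | Proportion | Survival probability | Outcome of survivors |
|---|---|---|---|
| Compliers | $bn^{-1/2}$ | $1$ if treated, $1/2$ if not | $0$ |
| Always-takers | $(1-bn^{-1/2})/2$ | $s_n$ | $N(2,\sigma^2)$ |
| Never-takers | $(1-bn^{-1/2})/2$ | $s_n$ | $N(1,\sigma^2)$ |

Choose $s_n\to s$ so that $P(S=1)=s$. Then $\tau=0$, and for large $n$ these distributions belong to a single class $\mathcal P(s,\epsilon)$.

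The central limit theorem gives
$$n^{1/2}\widehat\beta\to_d(2U_1+\sigma V_1,\ U_0+\sigma V_0,\ b+U_1,\ -b/2+U_0).$$
Here $U$ and $V$ are independent, centered, nonsingular normal pairs whose laws do not depend on $\sigma$. The variables $U_1+U_0$ and $U_1-U_0$ are independent, with variances $4s(1-s)$ and $4s$.

Thus $T_n(0)$ converges in distribution to the squared Mahalanobis distance from $(U,V)$ to the set
$$\{(u,v):(2u_1+\sigma v_1)(u_0-b/2)=(u_0+\sigma v_0)(u_1+b)\}.$$
This set contains the origin, so the nearest points stay bounded as $\sigma\downarrow0$. Their limit points satisfy $u_1u_0=b(u_1+u_0)$. After standardizing $u_1+u_0$ and $u_1-u_0$, this is the hyperbola
$$\mathcal H=\{q\in\mathbb R^2:q_1^2-Kq_2^2=2aq_1\}.$$
The portmanteau theorem and Fatou's lemma now give, for every $a>0$,
$$\operatorname{Size}(\alpha,s)\ge P\{\operatorname{dist}(\xi,\mathcal H)>t\},\qquad \xi\sim N(0,I_2).\tag{1}$$

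For (b), fix $u\in(0,1)$ and take $a=t/u$. For $q\in\mathcal H$, subtract the zero quantity $u(q_1^2-Kq_2^2-2aq_1)$ from $|p-q|^2$ and complete the squares. This gives
$$\operatorname{dist}(p,\mathcal H)^2\ge p_1^2-\frac{(p_1-t)^2}{1-u}+\frac{uK}{1+uK}\,p_2^2.$$
At $p=(t+x/t,y)$, the right side is $t^2+2x+uKy^2/(1+uK)+o(1)$ as $t\to\infty$. Let $\varphi$ be the standard normal density. By Fatou's lemma,
$$\liminf_{t\to\infty}\frac{P\{\operatorname{dist}(\xi,\mathcal H)>t\}}{\varphi(t)/t}\ge\int\varphi(y)\exp\left\{\frac{uKy^2}{2(1+uK)}\right\}dy=(1+uK)^{1/2}.$$
Since $\alpha\sim2\varphi(t)/t$, letting $u\uparrow1$ gives the lower bound $\frac12(1+K)^{1/2}$ in (b). It exceeds one exactly when $K>3$.

For (c), take $a=K^{1/2}$ and let $s\uparrow1$. Bounded sequences on $\mathcal H$ accumulate only on the half-line $\{q_1\le0,\ q_2=0\}$. The squared distance from $\xi$ to this half-line is $\xi_2^2+\max(\xi_1,0)^2$, whose law is the equal mixture of $\chi_1^2$ and $\chi_2^2$. Fatou's lemma and (1) give the lower bound.

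**Remark 4.** Let $b$ and $\sigma$ both tend to zero in the limit experiment. The plug-in estimate of $\tau=0$ then tends to 1 and its standard error tends to 0. So the Wald interval has worst-case coverage zero for every $s$, and part (a) does require the change of statistic.

## 5 Application to Job Corps study

In the Job Corps study, survival means employment. Pooling the arm-specific rates reported by Liu et al. (2024) gives the following values.

| Year | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Employment rate | 0.52 | 0.75 | 0.83 | 0.83 |
| Limit of $\operatorname{Size}/\alpha$ as $\alpha\downarrow0$ | 1 | 1.12 | 1.30 | 1.30 |

The threshold is crossed within a single study. For an analysis without covariates, Theorem 1 justifies the critical value 3.84 in the first year and 5.14 in all years. Under strong identification, 5.14 lengthens the interval by 16%, compared with 25% for projection. About 28% of the full sample are compliers, so these worst cases are mainly relevant to subgroups with low compliance.

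## 6 Discussion

With two-sided non-compliance and our regularity conditions, the one-degree-of-freedom calibration for the PACE extends to arbitrarily weak instruments, at all levels, exactly up to a survival rate of two thirds. The survival rate matters because treated and untreated survivors are disjoint groups. This bounds the absolute correlation of the two weak denominators by $s/(2-s)$, which equals $1/2$ at the threshold.

There are some limitations. First, the threshold concerns all levels simultaneously. For one fixed level, Theorem 1 places the largest admissible survival rate in $[2/3,1)$ but does not locate it.

Second, the lower bounds concern $T_n$ with a constant critical value. They do not rule out data-dependent critical values or two-step procedures.

Third, we do not treat covariate adjustment or one-sided non-compliance.

## Supplementary Material

Throughout, $K=1/(1-s)$ and $N=(1+K)^{1/2}$.

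### A Reduction to a normal problem

Take any sequence $P_n\in\mathcal P(s,\epsilon)$. Pass to a subsequence along which $\mu_0$, $\mu_1$ and all cell probabilities, means and variances converge. Assumption 2 gives $n^{1/2}(\widehat\beta-\beta_n)\to_dN(0,\Sigma)$ and $\widehat\Sigma\to_p\Sigma$. The matrix $\Sigma$ is nonsingular, because the Jacobian of $(a_d,b_d)$ with respect to $m_{1d}$ and $P(S=1\mid Z=1,D=d)$ is triangular with diagonal entries at least $\epsilon$.

Along a further subsequence, there are two cases. In the first, $n^{1/2}|\beta_n|\to\infty$ and $\beta_n/|\beta_n|$ converges. The shifted cone $\mathcal K(\tau_n)-n^{1/2}\beta_n$ is then the zero set of a quadratic that vanishes at the origin, has bounded Hessian, and has diverging gradient there. It converges on compact sets to a hyperplane, so $T_n\to_d\chi^2_1$. This case includes fixed distributions and shows that $\operatorname{Size}(\alpha,s)\ge\alpha$.

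In the second case, $n^{1/2}\beta_n\to\beta^*$. Then $T_n\to_dT$, the squared Mahalanobis distance from $(A_1,A_0,B_1,B_0)\sim N(\beta^*,\Sigma)$ to $\mathcal K(\tau)$. The rest of the proof bounds the tail of $T$.

Since $\beta_n\to0$, the limits of $\pi_{zd}$ and $m_{zd}$ do not depend on $z$. Call them $\pi_d$ and $m_d$, so that $\pi_1+\pi_0\le s$. The random part of $E_d=A_d-m_dB_d$ comes only from $\pi_d(\widehat m_{1d}-\widehat m_{0d})$. Therefore $E_1$, $E_0$ and $(B_1,B_0)$ are independent. With $r$ the limiting assignment probability,
$$\operatorname{cov}(B_1,B_0)=-\frac{\pi_1\pi_0}{r(1-r)},\qquad \operatorname{var}(B_d)\ge\frac{\pi_d(1-\pi_d)}{r(1-r)}.$$
These are the multinomial formulas, and missingness in $S$ only adds to the variances. Hence $\rho=\operatorname{corr}(B_1,B_0)$ satisfies
$$\rho^2\le\frac{\pi_1\pi_0}{1-s+\pi_1\pi_0}\le\left(\frac{s}{2-s}\right)^2.\tag{2}$$

The quadratic form defining $\mathcal K(\tau)$ is $(m_1-m_0-\tau)B_1B_0+E_1B_0-E_0B_1$. Let $Q$ be its symmetric matrix in coordinates with identity covariance.

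**Lemma 1.** *The matrix $Q$ is nonsingular and indefinite. It has the following properties, and so does $-Q$.*

*(i) $\operatorname{tr}Q^{-1}=0$.*

*(ii) $\lambda_{\max}(Q)\le K|\lambda_{\min}(Q)|$.*

*(iii) If $s\le2/3$, then $\operatorname{tr}Q\le2|\lambda_{\min}(Q)|$ and $\operatorname{tr}Q^2\ge\frac52(\operatorname{tr}Q)^2$.*

*Proof.* Standardize $(B_1,B_0)$, $E_1$ and $E_0$ separately. Then
$$Q=\begin{pmatrix}H&M\\M^\top&0\end{pmatrix},\tag{3}$$
with $H=\kappa(\ell_1\ell_0^\top+\ell_0\ell_1^\top)/2$ and $M=(\kappa_1\ell_0,\ \kappa_0\ell_1)$. Here $\ell_1,\ell_0$ are unit vectors with inner product $\rho$, and $\kappa_1\kappa_0\ne0$. Thus $M$ is invertible, so $Q$ is nonsingular and indefinite. Block inversion gives $\operatorname{tr}Q^{-1}=-\operatorname{tr}(M^{-1}HM^{-\top})$. The last matrix has zero diagonal, which proves (i).

Let $\Sigma_0$ be the covariance obtained by replacing $\rho$ with zero. Changing the signs of $(E_0,B_0)$ preserves $\Sigma_0$ and negates the form. So the form has opposite extreme values on $\{x^\top\Sigma_0^{-1}x\le1\}$. Since $(1-|\rho|)\Sigma_0\preceq\Sigma\preceq(1+|\rho|)\Sigma_0$, the eigenvalue ratio in (ii) is at most $(1+|\rho|)/(1-|\rho|)$. This is at most $K$ by (2).

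The eigenvalues of $H$ are $\kappa(\rho\pm1)/2$. Therefore $\operatorname{tr}Q=\kappa\rho$, $|\lambda_{\min}(Q)|\ge|\kappa|(1-|\rho|)/2$ and $\operatorname{tr}Q^2\ge\kappa^2(1+\rho^2)/2$. If $s\le2/3$, then $|\rho|\le1/2$, and (iii) follows. ∎

The plane $\{a_1=\mu_1b_1,\ a_0=\mu_0b_0\}$ lies in $\mathcal K(\tau)$ and contains $\beta^*$. Rotate the standardized coordinates $(q,\eta)\in\mathbb R^2\times\mathbb R^2$ so that this plane is $\{q=0\}$. Then $Q$ again has the form (3). From now on, $H$ and $M$ denote the new blocks.

The observation is $(\xi,\zeta)$, where $\xi\sim N(0,I_2)$ is independent of $\zeta$. Condition on $\zeta$ and put $c=M\zeta$. Then $T=\operatorname{dist}(\xi)^2$, where $\operatorname{dist}(p)$ is the distance in $\mathbb R^4$ from $(p,0)$ to the zero set of
$$f(q,\eta)=q^\top Hq+2q^\top M\eta+2c^\top q.$$
The matrix $\Gamma=MM^\top$ is positive definite, and Lemma 1(i) says that $\operatorname{tr}(\Gamma^{-1}H)=0$. So we can choose axes in which
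$$H=\operatorname{diag}(-h,k),\qquad h,k\ge0,\qquad k\Gamma_{11}=h\Gamma_{22}.\tag{4}$$

### B Rejection along circles

Since $f(0,0)=0$, the event $T>t^2$ requires $|\xi|>t$. For $R>t>0$, let $\omega=\arccos(t/R)$, and let $L$ be the angular measure of $\{p:|p|=R,\ \operatorname{dist}(p)>t\}$. For comparison, the set $\{|p_1|>t\}$ has angular measure $4\omega$ on this circle.

**Lemma 2.** *The following bounds hold for every $c\in\mathbb R^2$.*

*(a) If $s\le2/3$, then $L\le4\omega$.*

*(b) If $N\sin\omega<1$, then $L\le\max\{4\omega,\ 2\arcsin(N\sin\omega)\}$.*

*(c) In all cases, $L\le\pi+2\omega$.*

Rescaling space changes only $c$, so we may assume $R^2-t^2=1$. Then $R=1/\sin\omega$ and $t=\cot\omega$. The rejected points of the circle are those in
$$\mathcal C=\{p:\ 2p^\top q<1+|q|^2+|\eta|^2\text{ whenever }f(q,\eta)=0\}.$$
This set is convex and semialgebraic. It equals $\{p:|p|^2-\operatorname{dist}(p)^2<1\}$, so it is open and contains the open unit disc.

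We use the S-lemma (Pólik and Terlaky, 2007). It states that if $f$ and $g$ are quadratic polynomials, $g$ is negative somewhere, and $g\le0$ implies $f\ge0$, then $f+ug\ge0$ everywhere for some $u\ge0$.

If $p$ is rejected and $f(p,0)>0$, then $f>0$ on the closed ball of radius $t$ about $(p,0)$. Hence there is $u$ such that
$$f(q,\eta)+u(1+|q|^2+|\eta|^2-2p^\top q)\ge0\quad\text{for all }(q,\eta).\tag{5}$$
The quadratic part must be nonnegative, so $u\ge|\lambda_{\min}(Q)|>0$.

*Proof of Lemma 2(c).* By (4), some unit vector $e$ has $e^\top He=0$. Then $f(e,0)=-f(-e,0)$, so $f(\cdot,0)$ has a zero $q$ on the unit circle. Every rejected point satisfies $p^\top q<1$, which confines it to an arc of angle $\pi+2\omega$. ∎

*Proof of Lemma 2(b).* Suppose first that $f(\cdot,0)$ takes both signs at rejected points. The signed distance is 1-Lipschitz. So the circle contains two arcs of accepted points along which this distance passes between $t$ and $-t$. Each has chord at least $2t$, and hence angle at least $\pi-2\omega$. This gives $L\le4\omega$.

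Otherwise we may assume that $f(p,0)>0$ at every rejected $p$. Let $e$ be a unit vector with $c^\top e\le0$. Evaluate (5) at $(e/N,0)$ and use $e^\top He\le Ku$ to get $p^\top e\le N$. Since $R>N$, this forces $c\ne0$ and places $p$ within angle $\arcsin(N/R)$ of $c$. ∎

### C The bound at survival rate two thirds

We first construct a test point, then bound one arc, and finally bound the total of all arcs.

**Lemma 3.** *For each $\omega\in(0,\pi/2)$, there are $x,y>0$ and $\theta\in[0,1/2]$ such that*
$$3y^2\le x(R+t),\qquad(1-\theta)^2y^2\le x(R-1),\tag{6}$$
$$1+x^2+y^2+\tfrac43\theta^2y^2\le2R(y\sin2\omega-x\cos2\omega).\tag{7}$$

*Proof.* Write $\gamma=\cos\omega$. If $\gamma\ge5/9$, take $x=\frac34\tan(\omega/2)$, $y=1/2$ and $\theta=1-\gamma$. The first part of (6) is an equality. The second is equivalent to $(1+\sin\omega)(1+\gamma)\le3$, which holds because the product is at most $3/2+\sqrt2$. In (7), the left side minus the right side is
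$$\frac{(1-\gamma)(31-48\gamma-16\gamma^2)}{48(1+\gamma)}<0.$$

If $\gamma<5/9$, take $x=\sin\omega$, $y=5\gamma/4$ and $\theta=9/20$. Then (6) becomes $75\gamma^2\le16(1+\gamma)$ and $121(1+\sin\omega)\le256$, both of which hold. The difference in (7) is $-\gamma^2/64$. ∎

**Lemma 4.** *If $s\le2/3$ and $\omega\in(0,\pi/2)$, then $\mathcal C$ contains no closed arc of angle $4\omega$ of the circle of radius $R=1/\sin\omega$.*

*Proof.* Suppose that it does. Let $\mathcal U\subset\mathbb R^4$ be the union of the closed balls of radius $t=\cot\omega$ centered on the arc. This set is connected and contains no zero of $f$. After changing the sign of $f$ if necessary, $f>0$ on $\mathcal U$. Choose axes as in (4), and reflect them so that the midpoint of the arc has polar angle $\phi\in[0,\pi/2]$. We will derive incompatible bounds for $c_1$.

*Step 1: consequences of Lemma 1.* Put $\delta=\max(k-3h,0)/2$. If $\delta>0$, let $g=\Gamma_{22}/k$, so that $\Gamma_{11}=gh$. Since $\operatorname{tr}Q^2=h^2+k^2+2g(h+k)$, Lemma 1(iii) gives
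$$2g(h+k)\ge\delta(3k-h).$$
For $k>3h$, we have $3k-h\ge2(h+k)$ and $k(3k-h)\ge6\delta(h+k)$. Therefore
$$g\ge\delta,\qquad gk\ge3\delta^2.\tag{8}$$
Whether or not $\delta>0$, we have $h+\delta=\max\{h,(\operatorname{tr}Q)/2\}$, and $-h$ is a diagonal entry of $Q$. Hence
$$\Gamma_{11}\ge h\delta,\qquad|\lambda_{\min}(Q)|\ge h+\delta.\tag{9}$$

*Step 2: a lower bound for $c_1$.* The arc contains a point $p$ with $p_1-1\ge(R-1)\cos\phi$. If $\phi\le\omega$, take $p=(R,0)$. Otherwise take the point with polar angle $\phi-\omega$, for which $p_1=t\cos\phi+\sin\phi$. Since $R-t=\tan(\omega/2)\le\tan(\phi/2)$,
$$p_1-R\cos\phi\ge\sin\phi-\tan(\phi/2)\cos\phi=\tan(\phi/2)\ge1-\cos\phi,$$
as required.

Apply (5) at this $p$, with $q=(q_1,0)$ and $\eta=-M^\top q/u$. For all $q_1$,
$$(u-h-\Gamma_{11}/u)q_1^2+2(c_1-up_1)q_1+u\ge0.$$
The discriminant is nonpositive, so $|c_1-up_1|\le W$, where $W=(u^2-hu-\Gamma_{11})^{1/2}\le u$. Thus
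$$c_1\ge u(p_1-1)+(u-W)\ge(uR-W)\cos\phi.$$
Let $v=u-\delta$. By (9), $v\ge h$ and $W^2\le\delta^2+2\delta(v-h)+v(v-h)$. Because $(R-t)(R+t)=1$, the arithmetic–geometric mean inequality gives
$$W\le\delta+\{v(v-h)\}^{1/2}\le\delta+\tfrac12\{(R-t)v+(R+t)(v-h)\}.$$
Substituting, we obtain
$$2c_1\ge\{h(R+t)+2\delta(R-1)\}\cos\phi\ge0.\tag{10}$$

*Step 3: an upper bound for $c_1$.* Take $x,y,\theta$ from Lemma 3, and write $(x,y)=\ell(\sin\psi,\cos\psi)$ with $\ell>0$ and $0<\psi<\pi/2$. The right side of (7) is $2R\ell\cos(\pi/2+\psi-2\omega)$. So (7) shows that $(q,\eta)\in\mathcal U$ whenever $|q|=\ell$, the polar angle of $q$ is within $\pi/2+\psi$ of $\phi$, and $|\eta|^2\le\frac43\theta^2y^2$.

By (10), $f((-\ell,0),0)\le0$, so this point is outside $\mathcal U$. It follows that $\phi+\psi<\pi/2$.

Consider the two extreme points
$$q^\pm=\ell\big(-\sin(\psi\pm\phi),\ \pm\cos(\psi\pm\phi)\big).$$
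If $\delta=0$, set $\nu=0$ and $\eta^\pm=0$. Otherwise set $\nu=2\theta\delta/k\le1/2$ and $\eta^\pm=\mp(\nu y/g)M^\top(0,1)^\top$. In that case (8) gives
$$|\eta^\pm|^2=\frac{4\theta^2\delta^2y^2}{gk}\le\tfrac43\theta^2y^2.$$
Hence $(q^\pm,\eta^\pm)\in\mathcal U$ in both cases.

When $\delta>0$, we have $|\Gamma_{12}|\le g(hk)^{1/2}$. Also, $-hq_1^2+2\nu y(hk)^{1/2}|q_1|\le k\nu^2y^2$. Expanding $f$ therefore gives, in both cases,
$$0<f(q^\pm,\eta^\pm)\le k\ell^2\{\cos(\psi\pm\phi)-\nu\cos\psi\}^2+2c^\top q^\pm.$$
Multiply these two inequalities by $\cos(\psi\mp\phi)>0$, add them, and divide by $2\cos\psi$. The terms in $c_2$ cancel. With $C=\cos(\psi+\phi)\cos(\psi-\phi)\in(0,\cos^2\psi]$, the result is
$$2c_1x<k\ell^2\{(C+\nu^2\cos^2\psi)\cos\phi-2\nu C\}\le k(1-\nu)^2y^2\cos\phi.$$
The last step uses $\cos\phi\le1$ and $1-2\nu\ge0$. By convexity,
$$k(1-\nu)^2\le(k-2\delta)+2\delta(1-\theta)^2\le3h+2\delta(1-\theta)^2.$$
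Now (6) gives $2c_1<\{h(R+t)+2\delta(R-1)\}\cos\phi$, contradicting (10). ∎

*Proof of Lemma 2(a).* Keep $\mathcal C$ fixed, and let $L(\omega)$ be its angular measure on the circle of radius $1/\sin\omega$. This function is nondecreasing, because $\mathcal C$ is convex and contains the origin.

Suppose that $L(\omega_0)>\Lambda\omega_0$ for some $\Lambda>4$, and let
$$\omega_1=\inf\{\omega>\omega_0:L(\omega)\le\Lambda\omega\}.$$
Monotonicity and $L\le2\pi$ imply $\omega_0<\omega_1<\pi/2$ and $L(\omega_1)=\Lambda\omega_1$. Since $\mathcal C$ is semialgebraic, it meets the circle for $\omega_1$ in finitely many arcs. By Lemma 4, their number $J$ is at least two.

Choose a supporting line of $\mathcal C$ at each endpoint of these arcs. For the $j$th arc, let $\ell_j,\ell_j'\in[1,1/\sin\omega_1]$ be the distances from the origin to its two lines. Let $\vartheta_j$ be the angle between their outer normals, measured across the arc. The outer normal of a convex set turns monotonically, so $\sum_j\vartheta_j\le2\pi$.

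A line at distance $\ell$ cuts from the circle for $\omega$ a cap of half-angle $\pi/2-\arcsin(\ell\sin\omega)$. Thus the $j$th arc has angle $F_j(\omega_1)>0$, where
$$F_j(\omega)=\vartheta_j-\pi+\arcsin(\ell_j\sin\omega)+\arcsin(\ell_j'\sin\omega).$$

Let $\omega<\omega_1$. A point of $\mathcal C$ on this larger circle has the same direction as a point of one of the $J$ arcs, and it avoids the two corresponding caps. Hence $L(\omega)\le\sum_j\max\{F_j(\omega),0\}$. For $\omega$ close to $\omega_1$, this sum equals $F(\omega)=\sum_jF_j(\omega)$.

The function $F$ is convex on $[0,\omega_1]$, since for $\ell\ge1$
$$\frac{d^2}{d\omega^2}\arcsin(\ell\sin\omega)=\frac{\ell(\ell^2-1)\sin\omega}{(1-\ell^2\sin^2\omega)^{3/2}}\ge0.$$
Also, $F(0)\le2\pi-J\pi\le0$ and $F(\omega_1)=\Lambda\omega_1$. Therefore $L(\omega)\le\Lambda\omega$ just below $\omega_1$, which contradicts the definition of $\omega_1$. ∎

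### D Proof of Theorem 1

Given $|\xi|>t$, the angle of $\xi$ is uniform and independent of its radius. Moreover, $\omega=\arctan(V/t)$, where $V^2=|\xi|^2-t^2$ has the $\chi_2^2$ law. Taking expectations over $V$, we have
$$P(T>t^2\mid\zeta)=e^{-t^2/2}\,\frac{E(L)}{2\pi},\qquad P(\chi_1^2>t^2)=e^{-t^2/2}\,\frac{E(4\omega)}{2\pi}.$$
For $s\le2/3$, Lemma 2(a) gives $P(T>t^2)\le P(\chi_1^2>t^2)$. For every $s$, Lemma 2(c) gives $P(T>t^2)\le\frac12P(\chi_1^2>t^2)+\frac12P(\chi_2^2>t^2)$.

For $s>2/3$, let $\overline L(\omega)$ be the bound in Lemma 2(b) when $N\sin\omega<1$, and $2\pi$ otherwise. This function depends on the model only through $s$. It satisfies $4\omega\le\overline L(\omega)\le2\pi N\omega$, and $\overline L(\omega)/\omega\to2N$ as $\omega\downarrow0$. Since $t\omega\le V$ and $t\omega\to V$, dominated convergence gives
$$\frac{E\{\overline L(\omega)\}}{E(4\omega)}\to\frac N2=\frac12\left(\frac{2-s}{1-s}\right)^{1/2}\quad\text{as }t\to\infty.$$

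Each of the three tail bounds is continuous in $t$ and at least $P(\chi_1^2>t^2)$. By the portmanteau theorem, each therefore bounds the limiting rejection probability in both cases of Section A, and hence bounds $\operatorname{Size}(\alpha,s)$. Section A gives the matching lower bound in (a), and Section 4 gives those in (b) and (c). Since $\operatorname{Size}(\alpha,s)$ is nondecreasing in $s$, the supremum and the limit in (c) agree. ∎
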